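# On the Complexity of Unsupervised Learning for Non-Projective Dependency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely the likelihood of the generative edge-factored non-projective dependency model can be maximized on unparsed sentences. We show that the logarithm of the partition function for $n$ words is within $n-1$ bits of an explicit concave function, and that this bound is tight. It follows that parameters whose training perplexity is at most twice the global optimum can be found in polynomial time. We also give hardness results. If sentences may come with lists of admissible labeled edges, achieving any constant factor below $2$ is NP-hard. On raw text, achieving any constant factor below $\sqrt2$ is NP-hard.

## 1 Introduction

A dependency analysis assigns each word of a sentence a head and a label, in such a way that the resulting edges form a tree. The analysis is *non-projective* when edges are allowed to cross. In an *edge-factored* model the weight of a tree is the product of the weights of its edges. For such models the partition function and the edge expectations can be computed with the Matrix Tree Theorem (Koo et al., 2007; Smith and Smith, 2007; McDonald and Satta, 2007).

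McDonald and Satta (2007, Section 4.4.2) used these computations to obtain an EM algorithm for a non-projective version of the generative model of Paskin (2001). Each iteration is exact and runs in polynomial time. However, EM is a local method, and their analysis says nothing about how its output compares with the best parameters. This paper asks how close to the global optimum an efficient learner can get.

The obstacle is the tree constraint. If words chose their heads independently, the log-likelihood would be concave, as it is for IBM Model 1 (Brown et al., 1993). We therefore begin by measuring how much dependence the tree constraint can create. The answer is at most $n-1$ bits in a sentence of $n$ words, whatever the weights, and this value is approached for every $n$. The bound leads to a convex program whose solution is within a factor of $2$ of the optimal perplexity.

We then turn to lower bounds. When each sentence may restrict its admissible labeled edges, the factor $2$ is the best possible unless P = NP. For raw text, where all edges are admissible, we prove that the problem remains NP-hard for every factor below $\sqrt2$. We do not determine the exact threshold in that case.

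### 1.1 Related Work

Work on the non-concavity of dependency grammar induction has mostly taken one of two routes. The first changes the model. Gimpel and Smith (2012) drop the tree constraint to obtain concave objectives, which they use as initializers. The second keeps the model and gives up polynomial time, as in the branch-and-bound method of Gormley and Eisner (2013). Our program imposes the tree constraint in expectation, in the manner of posterior regularization (Ganchev et al., 2010), and carries a guarantee for the original likelihood.

Hardness of training is known for probabilistic automata (Abe and Warmuth, 1992) and probabilistic context-free grammars (Cohen and Smith, 2010; 2012). Harvey et al. (2017) give approximation and hardness results for a non-probabilistic form of dependency induction, which minimizes the number of distinct word pairs used. We know of no earlier constant-factor guarantee for the likelihood studied here.

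The results closest to our main inequality come from approximate counting. Anari et al. (2018) approximate the logarithm of a weighted count of common bases of two matroids by a concave entropy program, with error linear in the rank. The stable polynomial inequalities of Anari and Oveis Gharan (2017), and the related work of Straszak and Vishnoi (2017), apply to directed spanning trees. The former yield our inequality with an error of $n$ nats, or about $1.44n$ bits, and a bound of this form appears in Hajiaghayi and Yun (2026). Inserted into our program, it would give the factor $e$.

We obtain the optimal error $n-1$ by a different argument. It combines the directed star-mesh transformation (see Fomin et al., 2016) with an entropy-controlled form of edge splitting (Mader, 1982). Our reductions borrow random partitions of labels from Lund and Yannakakis (1994) and Feige (1998), and dummy coordinates from Feige and Kilian (2000).

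## 2 Preliminaries

Let $G$ be a multi-digraph on nodes $0,1,\dots,n$, with no loops and no edges into the root $0$. A *tree* is a directed spanning tree of $G$ rooted at $0$, and we assume that one exists. For edge weights $w\ge0$, the partition function is
$$Z(w)=\sum_T\prod_{e\in T}w_e .$$

Write $\mathrm{in}(S)$ for the set of edges entering a node set $S$, and $\mu(A)=\sum_{e\in A}\mu_e$. Let $P(G)$ be the set of edge vectors $\mu\ge0$ such that

- $\mu(\mathrm{in}(\{j\}))=1$ for every $j\ge1$;
- $\mu(\mathrm{in}(S))\ge1$ for every non-empty $S\subseteq\{1,\dots,n\}$.

This is the convex hull of the incidence vectors of trees (Edmonds, 1967).

Logarithms are to base 2, $H$ denotes entropy, and $0\log(y/0)=0$. We repeatedly use the log-sum inequality
$$\sum_i x_i\log\frac{y_i}{x_i}\le\Big(\sum_i x_i\Big)\log\frac{\sum_i y_i}{\sum_i x_i}.$$

The generative model has a vocabulary $\Sigma$ and a label set $L$, both part of the input. For each $x\in\Sigma\cup\{\text{root}\}$ it has a probability distribution $p(y,k\mid x)$ on $\Sigma\times L$. In a sentence $x_1\cdots x_n$ with $x_0=\text{root}$, the edge from $i$ to $j$ with label $k$ has weight $p(x_j,k\mid x_i)$.

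A corpus is a list of sentences, indexed by $\alpha$, with $N$ words in total. We consider two kinds.

- In *raw text*, the graph $G_\alpha$ of each sentence contains all labeled edges.
- In a *constrained corpus*, each sentence comes with its own graph $G_\alpha$ of admissible labeled edges. Such restrictions arise from pruning, label dictionaries or partial annotation (cf. Pereira and Schabes, 1992). Raw text is a special case.

Let $w_\alpha(p)$ be the weights induced on $G_\alpha$. Up to an additive constant from the uniform prior on trees, the log-likelihood is
$$\ell(p)=\sum_\alpha\log Z(w_\alpha(p)).$$
Perplexity is proportional to $2^{-\ell(p)/N}$. A *$c$-approximation* is a parameter vector whose perplexity is at most $c$ times the minimum, that is, one with $\ell(p)\ge\max\ell-N\log c$.

## 3 The Cost of the Tree Constraint

Define
$$F(w,\mu)=\sum_e\mu_e\log\frac{w_e}{\mu_e},\qquad \Phi(w)=\max_{\mu\in P(G)}F(w,\mu).$$
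Since $F$ is jointly concave, $\Phi$ is concave.

**Theorem 1.** *For all $n\ge1$ and all weights $w\geq 0$,*
$$\Phi(w)-(n-1)\ \le\ \log Z(w)\ \le\ \Phi(w).$$
*For no $n$ can the term $n-1$ be reduced.*

The upper bound is the usual subadditivity argument. Suppose $Z(w)>0$, draw $T$ with probability proportional to its weight, and let $\mu\in P(G)$ be its edge marginals. If $e_j$ is the edge of $T$ entering $j$, then
$$\log Z(w)=H(T)+\sum_e\mu_e\log w_e\le\sum_jH(e_j)+\sum_e\mu_e\log w_e=F(w,\mu).$$

For the lower bound we remove one word at a time, reattaching its dependents to its head. We show that each removal costs at most one bit.

### 3.1 Couplings

A *coupling* of probability vectors $a$ and $b$ is a non-negative matrix $\nu$ with row sums $a$ and column sums $b$. Its mutual information is
$$I(\nu)=\sum_{i,j}\nu_{ij}\log\frac{\nu_{ij}}{a_ib_j}.$$
For fixed $a$, this is a convex function of $\nu$, even when $b$ varies, because relative entropy is jointly convex.

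**Lemma 1.** *If $a_i+b_i\le1$ for all $i$, then $a$ and $b$ have a coupling with zero diagonal and $I(\nu)\le1$.*

*Proof.* Fix $a$. By convexity we may assume that $b$ is a vertex of the polytope
$$\{b: 0\le b_i\le1-a_i,\ \textstyle\sum_ib_i=1\}.$$
At a vertex, at most one coordinate lies strictly between its bounds. If three coordinates were positive, two of them would be at their upper bounds. These two would sum to $2-a_i-a_j\ge1$, leaving nothing for the third.

So $b$ is supported within a pair $\{i,j\}$, and $a_i\le b_j$ and $a_j\le b_i$. Put all of row $i$ in column $j$ and all of row $j$ in column $i$. Fill the rest of these two columns from the other rows. The diagonal is zero, and $I(\nu)\le H(b)\le1$. ∎

### 3.2 Splitting Off a Word

Assume $n\ge2$ and that there are no parallel edges, and write $\mu_{ij}$ for the value of $\mu\in P(G)$ on the edge from $i$ to $j$. The entries of $\mu$ sum to $n$, so some word $v\ge1$ has $\sum_j\mu_{vj}\le1$.

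Let $Y=\{1,\dots,n\}\setminus\{v\}$ and $\Omega=Y\cup\{0,*\}$, where $*$ is a new symbol. Define probability vectors on $\Omega$ by

- $a_i=\mu_{iv}$ for $i\ne *$, and $a_*=0$;
- $b_j=\mu_{vj}$ for $j\in Y$, $b_0=0$, and $b_*=1-\sum_{j\in Y}\mu_{vj}$.

**Lemma 2.** *There is a coupling $\nu$ of $a$ and $b$ with $I(\nu)\le1$ such that, for every non-empty $S\subseteq Y$,*
$$f_\nu(S):=\mu(\mathrm{in}(S))-1-\nu(S\times S)\ \ge\ 0 .$$

*Proof.* We have $\mu(\mathrm{in}(S\cup\{v\}))=\mu(\mathrm{in}(S))-b(S)+1-a(S)$. The constraints of $P(G)$ for $S$ and $S\cup\{v\}$ therefore give
$$\mu(\mathrm{in}(S))-1\ \ge\ \max\{0,\ a(S)+b(S)-1\}.\tag{1}$$
Call a subset $S$ of $\Omega$ *heavy* if $a(S)+b(S)>1$, and *light* otherwise. Every singleton is light. This follows from (1) for elements of $Y$, and is immediate for $0$ and $*$.

Let $\mathcal C$ be the set of couplings with $I\le1$. It is non-empty, convex and compact. By the minimax theorem,
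$$\max_{\nu\in\mathcal C}\min_Sf_\nu(S)=\min_\lambda\max_{\nu\in\mathcal C}\sum_S\lambda_Sf_\nu(S),$$
where $\lambda$ ranges over distributions on non-empty subsets of $Y$. Among the minimizers, choose $\lambda$ to maximize $\sum_S\lambda_S|S|^2$.

Each $f_\nu$ is submodular, since $\mu(\mathrm{in}(S))$ is submodular and $\nu(S\times S)$ is supermodular. Suppose two sets $S,S'$ in the support of $\lambda$ intersect and neither contains the other. Moving a small equal mass from $S$ and $S'$ to $S\cap S'$ and $S\cup S'$ gives another minimizer with larger $\sum_S\lambda_S|S|^2$, a contradiction. Hence any two members of the support $\mathcal L$ are nested or disjoint. It suffices to find one $\nu\in\mathcal C$ with $f_\nu\ge0$ on $\mathcal L$.

Two heavy sets must intersect, so the heavy members of $\mathcal L$ form a chain. Let $S_0$ be the smallest, or let $S_0=\Omega$ if there is none. Partition $\Omega$ into the following parts:

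- the set $\Omega\setminus S_0$, if it is non-empty;
- the maximal members of $\mathcal L$ properly contained in $S_0$;
- singletons for the remaining elements.

All parts are light, so Lemma 1 applies to the distributions that $a$ and $b$ induce on the parts. Refine the resulting coupling by choosing the row and the column independently within their parts, in proportion to $a$ and $b$. This leaves the mutual information unchanged. We obtain $\nu\in\mathcal C$ with $\nu(B\times B)=0$ for every part $B$.

A light member $S$ of $\mathcal L$ lies within one part, so $\nu(S\times S)=0$. For a heavy member $S$, the complement $\Omega\setminus S$ is empty or lies within one part. Inclusion-exclusion then gives $\nu(S\times S)=a(S)+b(S)-1$. In both cases $f_\nu(S)\ge0$ by (1). ∎

### 3.3 Proof of the Lower Bound

We show by induction on $n$ that $\log Z(w)\ge F(w,\mu)-(n-1)$ for every $\mu\in P(G)$. We may assume $F(w,\mu)>-\infty$.

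Merging parallel edges, by adding their values of $w$ and of $\mu$, preserves $Z$ and does not decrease $F$. Missing edges may be added with $w=\mu=0$. For $n=1$ the claim is then an equality.

For $n\ge2$, take $v$ and $\nu$ from Section 3.2. Let $d=\sum_iw_{iv}>0$ and $\rho_i=w_{iv}/d$. For distinct $i\in Y\cup\{0\}$ and $j\in Y$, put
$$w'_{ij}=w_{ij}+\rho_iw_{vj},\qquad \mu'_{ij}=\mu_{ij}+\nu_{ij}.$$

By the Matrix Tree Theorem (Tutte, 1984), $Z(w)$ is the determinant of the matrix indexed by $1,\dots,n$ with diagonal entries $\sum_{i\ne j}w_{ij}$ and off-diagonal entries $-w_{ij}$. The Schur complement of its $(v,v)$ entry is the corresponding matrix for $w'$. Hence $Z(w)=d\,Z(w')$.

Lemma 2 with $S=\{j\}$ gives $\nu_{jj}=0$. For non-empty $S\subseteq Y$ we have
$$\mu'(\mathrm{in}(S))=\mu(\mathrm{in}(S))-b(S)+\nu((\Omega\setminus S)\times S)=\mu(\mathrm{in}(S))-\nu(S\times S).$$
This is at least $1$, and equals $1$ for singletons. So $\mu'$ lies in the polytope of the smaller graph.

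By the log-sum inequality on each edge,
$$F(w',\mu')\ \ge\sum_{i,j\ne v}\mu_{ij}\log\frac{w_{ij}}{\mu_{ij}}+\sum_{j\in Y}b_j\log\frac{w_{vj}}{b_j}+\sum_{i}\sum_{j\in Y}\nu_{ij}\log\frac{\rho_ib_j}{\nu_{ij}} .$$
The first two sums are the terms of $F(w,\mu)$ for the edges not entering $v$. The last sum does not increase if we include the column $j=*$, because $\sum_i\nu_{i*}\log(\rho_ib_*/\nu_{i*})\le0$ by the log-sum inequality. With that column included, it equals
$$\sum_ia_i\log\frac{w_{iv}}{a_i}-\log d-I(\nu).$$
Thus $F(w',\mu')\ge F(w,\mu)-\log d-1$. By induction,
$$\log Z(w)=\log d+\log Z(w')\ge\log d+F(w',\mu')-(n-2)\ge F(w,\mu)-(n-1).$$

### 3.4 Tightness

For $n\ge2$, join adjacent words in both directions with weight $1$, and join the root to words $1$ and $n$ with weight $t$. We call this graph the *two-way chain*. It has $n+1$ trees, each consisting of paths $0\to1\to\dots\to k$ and $0\to n\to\dots\to k+1$ for some $0\le k\le n$. Hence $Z=2t+(n-1)t^2$.

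The vector $\mu\equiv\frac12$ is the average of the trees with $k=0$ and $k=n$, and it has $F=n+\log t$. As $t\to0$, the difference $F-\log Z$ tends to $n-1$. This completes the proof of Theorem 1. ∎

No other concave upper bound does better, because $\Phi$ is the least concave function above $\log Z$. To see this, write an optimal $\mu$ as an average of trees $T$. Define $w^T_e$ to be $w_e/\mu_e$ if $e\in T$, to be $w_e$ if $\mu_e=0$, and to be $0$ otherwise. The vectors $w^T$ average to $w$, and the values $\log Z(w^T)$ average to at least $F(w,\mu)$.

## 4 Applications

We give two consequences of Theorem 1, one for locally normalized parsers and one for learning.

### 4.1 Independent Head Selection

Many parsers are trained to predict the head of each word independently (Dozat and Manning, 2017). For a fixed sentence, the best log loss such a predictor can attain is $\sum_jH(e_j)$.

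**Corollary 1.** *Let $T$ have any distribution over the trees of a sentence of $n$ words. Every globally normalized edge-factored model has expected log loss at least $\sum_jH(e_j)-(n-1)$. In particular, if the distribution of $T$ is itself edge-factored, then*
$$0\le\sum_jH(e_j)-H(T)\le n-1 .$$

*Proof.* If $\mu$ is the vector of marginals of $T$, the loss of weights $w$ is $\log Z(w)-\sum_e\mu_e\log w_e$. Apply $\log Z(w)\ge F(w,\mu)-(n-1)$. For the second claim, the loss of the true model is $H(T)$. ∎

The two-way chain shows that the bound is tight. As $t\to0$, we have $\sum_jH(e_j)\to n$ and $H(T)\to1$.

### 4.2 Unsupervised Learning

**Theorem 2.** *For every constrained corpus, and in particular for raw text, a $2$-approximation can be computed in deterministic polynomial time.*

*Proof.* Consider the program
$$\text{maximize}\quad\sum_\alpha F(w_\alpha(p),\mu_\alpha)\quad\text{over } p \text{ and }\mu_\alpha\in P(G_\alpha).\tag{2}$$
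The weights are linear in $p$, so the objective is jointly concave. By Theorem 1, the optimum is at least $\max\ell$.

Restrict all parameters to be at least $1/(4N|\Sigma||L|)$. Any $p$ satisfies this after being mixed with the uniform distribution in proportion $1/(4N)$. The optimum therefore drops by at most $-N\log(1-\frac1{4N})\le\frac12$.

On the restricted domain, the objective is continuous, polynomially bounded and computable to any precision. The domain is a rational polytope, and minimum cut computations provide a separation oracle for it. The ellipsoid method, run in the affine hull of the domain, finds a feasible point within $\frac12$ of the optimum in polynomial time (Grötschel et al., 1988).

Let $\hat p$ be the parameters found. By Theorem 1,
$$\ell(\hat p)\ \ge\ \max\ell-1-\sum_\alpha(n_\alpha-1)\ \ge\ \max\ell-N,$$
where $n_\alpha$ is the length of sentence $\alpha$. ∎

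The proof uses only that the weights are linear in the parameters. It therefore also covers conditioning on orientation or distance, and smoothing with fixed interpolation weights. Running EM from $\hat p$ preserves the guarantee, since EM never decreases the likelihood.

## 5 Limits of Approximation

We now show that these guarantees cannot be improved by much. Table 1 summarizes the results.

| Input | Polynomial time | NP-hard |
|---|---|---|
| Constrained corpus | factor $2$ | any constant factor below $2$ |
| Raw text | factor $2$ | any constant factor below $\sqrt2$ |

Table 1: Approximability of the optimal training perplexity.

### 5.1 Label Cover

An instance of Label Cover has variable sets $U$ and $V$ and a list of constraints $(u,v,\pi)$, with $u\in U$, $v\in V$ and $\pi:[K]\to[R]$. An assignment $\phi$ gives values in $[K]$ to $U$ and values in $[R]$ to $V$. It satisfies a constraint if $\pi(\phi(u))=\phi(v)$. An instance is *regular* if all variables on the same side occur in equally many constraints.

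For every $\delta>0$ there are constants $K,R$ for which it is NP-hard to distinguish satisfiable regular instances from those in which every assignment satisfies at most a fraction $\delta$ of the constraints (Arora et al., 1998; Raz, 1998; Feige, 1998).

For a constraint, a vector $\omega\in\{\pm1\}^R$ and a sign $\sigma$, let
$$S_\sigma=\{s\in[K]:\omega(\pi(s))=\sigma\}.$$
Call an instance *$\eta$-sound* if
$$\mathbb E\big[2f_u(S_\sigma)\,g(v,\omega)\big]\le\mathbb E[m_u]\,\mathbb E[g]+\eta\tag{3}$$
for both signs, all functions $g:V\times\{\pm1\}^R\to[0,1]$, and all non-negative vectors $f_u$ on $[K]$ with total mass $m_u\le1$. The expectations are over a uniform constraint and a uniform $\omega$.

**Lemma 3.** *For every $\eta>0$ there are constants $K,R$ for which it is NP-hard to distinguish satisfiable regular instances from $\eta$-sound ones.*

*Proof.* Start from a regular instance with gap $\delta$. Replace $U$ by $U^k$, with $k$-tuples of values. For each old constraint $(u,v,\pi)$, each position $i$ and each tuple with $u$ in position $i$, add a constraint between that tuple and $v$ which applies $\pi$ to the $i$-th value.

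This preserves regularity and satisfiability. It also preserves the bound $\delta$, because fixing $i$ and the other coordinates recovers the old instance. Suppose that this bound holds.

Let $P_v$ be the average of the images of $f_u$ under $\pi$, over the constraints at $v$. Let $\bar m_v$ be the corresponding average of $m_u$. The left side of (3) equals
$$\mathbb E\big[(\bar m_v+\sigma\langle P_v,\omega\rangle)\,g(v,\omega)\big].$$

Assign values at random according to the $f_u$ and the $P_v$, placing any missing mass arbitrarily. In expectation this satisfies a fraction at least $\mathbb E\|P_v\|_2^2$ of the constraints. Hence
$$\mathbb E|\langle P_v,\omega\rangle|\le\big(\mathbb E\|P_v\|_2^2\big)^{1/2}\le\sqrt\delta .$$

Let $m^{(i)}$ be the expectation of $m$ given coordinate $i$ of a uniform tuple. The coordinates are independent, so $\sum_i\operatorname{Var}m^{(i)}\le\operatorname{Var}m\le1$. Now $\bar m_v$ is the average of $m^{(i)}$ over all positions $i$ and all old neighbors of $v$. By Jensen's inequality and regularity, $\operatorname{Var}\bar m_v\le1/k$.

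Thus (3) holds with error $\sqrt\delta+1/\sqrt k$, which can be made at most $\eta$. ∎

Below, $M$ is the number of constraints, and asymptotic notation refers to $M\to\infty$ with all other constants fixed. Since $\ell(p)$ can be evaluated by determinants, a gap of more than $\log c$ bits per word between the two cases makes $c$-approximation NP-hard.

### 5.2 Constrained Corpora

**Theorem 3.** *For every constant $c<2$, computing a $c$-approximation for constrained corpora is NP-hard, even with a one-word vocabulary.*

*Proof.* Take $L=U\times[K]$. Write $p(u,s)$ for the probability that the single word generates a dependent with label $(u,s)$. Let $D$ be the number of constraints at each $v\in V$.

For every $v\in V$ and $\omega\in\{\pm1\}^R$, create a sentence of $n=MD+1$ words whose admissible edges form a two-way chain. Divide its $MD$ gaps into $M$ consecutive *periods* of $D$ gaps. In each period, associate the gaps with the $D$ constraints at $v$. Across a gap with constraint $(u,v,\pi)$:

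- the rightward edges have the labels $(u,s)$ with $s\in S_{+1}$;
- the leftward edges have the labels $(u,s)$ with $s\in S_{-1}$.

The two root edges admit all labels, so each has total weight $1$. If some sentence has no tree, the next paragraph shows that the instance is unsatisfiable, and we are done.

Suppose that $\phi$ satisfies all constraints. Put $p(u,\phi(u))=1/|U|$. In the sentence for $(v,\omega)$, every gap has weight $1/|U|$ in direction $\omega(\phi(v))$. Hence $\log Z\ge-MD\log|U|$.

Now suppose that the instance is $\eta$-sound, and fix any $p$. Put $t_u=\sum_sp(u,s)$ and $f_u(s)=p(u,s)/t_u$. We may assume that all $t_u>0$, since otherwise the likelihood is zero. Let $W_\sigma=\prod t_uf_u(S_\sigma)$, taken over the constraints at $v$, be the weight of one period traversed in direction $\sigma$.

After parallel edges are merged, there are at most $n+1$ trees. Each traverses at least $M-1$ periods entirely in one direction or the other. All edge weights are at most $1$, so
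$$Z\le(n+1)\max_\sigma W_\sigma^{M-1}.$$

Let $\bar f_\sigma(v,\omega)$ be the average of $f_u(S_\sigma)$ over the constraints at $v$. For each sign, apply (3) with $g$ the indicator that this sign maximizes $\bar f_\sigma$, breaking ties arbitrarily. Adding the two inequalities gives $\mathbb E\max_\sigma\bar f_\sigma\le\frac12+\eta$. By regularity and concavity of the logarithm,
$$\frac1D\,\mathbb E\log\max_\sigma W_\sigma\le\mathbb E_u\log t_u+\log\mathbb E\max_\sigma\bar f_\sigma\le-\log|U|+\log\big(\tfrac12+\eta\big).$$

The two cases therefore differ by at least $1-\log(1+2\eta)-o(1)$ bits per word. This exceeds $\log c$ for small $\eta$. ∎

### 5.3 Raw Text

On raw text no edge can be forbidden. We instead place random keys inside the words, so that only the intended pairs of words can predict one another well.

**Theorem 4.** *For every constant $c<\sqrt2$, computing a $c$-approximation for raw text is NP-hard, even with a single label.*

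*Proof.* Write $p(y\mid x)$ for the parameters. Identify $[K]$ with $\mathbb Z_K$, and identify $V\times\{\pm1\}^R$ with a cyclic group $\Gamma$. Put $n=K+2M$, and let $q$ be a prime between $n|\Gamma|M^2$ and twice that value.

**Construction.** Choose the following independently and uniformly:

- a constraint $(u,v,\pi)$, a vector $\omega\in\{\pm1\}^R$ and a shift $r\in\mathbb Z_K$;
- an element $\gamma_{+}\in\Gamma$, and set $\gamma_-=(v,\omega)-\gamma_+$;
- affine maps $\kappa_+,\kappa_-:\mathbb F_q\to\mathbb F_q$ and $\tau:\mathbb F_q\to\mathbb F_q^2$.

The corpus has one sentence for each outcome, so its size is polynomial. A sentence consists of $K$ *hub words* and $M$ pairs of *partners*:
$$h_s=(u,\ s+r,\ \kappa_{\omega(\pi(s))})\qquad(s\in\mathbb Z_K),$$
$$y_{z,\sigma}=(\sigma,\ r,\ \gamma_\sigma,\ z,\ \tau(z),\ \kappa_\sigma(z))\qquad(1\le z\le M,\ \sigma=\pm1).$$
The vocabulary consists of all tuples of these two forms. Put
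$$\theta_1=\frac1{2|\Gamma|Mq^2},\qquad\theta_2=\frac1{|\Gamma|q}.$$

**Satisfiable instances.** Let $\phi$ satisfy all constraints. We use the following uniform distributions.

- The root generates all hub words.
- A hub $(u,s',\kappa)$ generates the words $(\sigma,s'-\phi(u),\gamma,z,\xi,\kappa(z))$, for all $\sigma,\gamma,z,\xi$. Each has probability $\theta_1$.
- A word $(\sigma,r,\gamma,z,\xi,\zeta)$ generates the words $(-\sigma,r,\gamma',z,\xi,\zeta')$, where $\zeta'$ is arbitrary and $\gamma+\gamma'$ is a pair $(v,\omega)$ with $\omega(\phi(v))=\sigma$. Each has probability $2\theta_2$.

In a given sentence, let $\sigma=\omega(\phi(v))$. Attach all hubs to the root, each $y_{z,\sigma}$ to $h_{\phi(u)}$, and each $y_{z,-\sigma}$ to its partner. This tree shows that
$$\log Z\ge M\log(\theta_1\theta_2)+M-O(\log M).\tag{4}$$

**Sound instances.** Suppose that the instance is $\eta$-sound, and fix any $p$. For each $z$ and $\sigma$, define
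$$A_\sigma=\frac1{\theta_1}\sum_{s\in\mathbb Z_K}p\big(y_{z,\sigma}\mid(u,s+r,\kappa_\sigma)\big),\qquad X_\sigma=\frac1{\theta_1}\sum_{s\in S_\sigma}p(y_{z,\sigma}\mid h_s),$$
$$G_\sigma=\frac1{\theta_2}\,p(y_{z,-\sigma}\mid y_{z,\sigma}),\qquad O_\sigma=\frac1{\theta_1}\sum_xp(y_{z,\sigma}\mid x).$$
In $O_\sigma$, the sum is over all candidate heads of $y_{z,\sigma}$ other than its partner and the hubs $h_s$ with $s\in S_\sigma$. Note that $X_\sigma\le A_\sigma$.

In a tree, two partners cannot be each other's heads. Dropping every other acyclicity requirement gives $Z\le n^K\prod_z\theta_1\theta_2W_z$, where
$$W_z=\sum_\sigma(X_\sigma+O_\sigma)G_\sigma+\frac{\theta_1}{\theta_2}(X_++O_+)(X_-+O_-).$$
From now on $z$ is also chosen uniformly. We show that $\mathbb E\ln W_z$ has an arbitrarily small upper bound.

Let $J_\sigma=(z,r,\gamma_\sigma,\tau,\kappa_\sigma)$. It determines $y_{z,\sigma}$, and it is independent of the constraint, of $\omega$ and of $\kappa_{-\sigma}$. We need three estimates.

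1. Given $u$ and $\kappa_\sigma$, the word $y_{z,\sigma}$ is uniform on $K|\Gamma|Mq^2$ words. The two signs give disjoint sets of words, and $\kappa_+$ and $\kappa_-$ have the same distribution. Each of the $K$ hubs $(u,s',\kappa)$ has total probability $1$ to divide between the two sets. Hence $\mathbb E[A_++A_-]\le2$.

2. Given $J_\sigma$, the partner is uniform on $|\Gamma|q$ words. Hence $\mathbb E[G_\sigma\mid J_\sigma]\le1$.

3. Fix $z$, $r$, $\gamma_+$, $\omega$ and the constraint. For each head $x$ counted in $O_\sigma$, the triple $(\tau(z),\kappa_\sigma(z))$ is uniform on $\mathbb F_q^3$ and independent of $x$. This uses the fact that the values of a random affine map at two distinct points are independent. Hence $\mathbb E\,O_\sigma\le n/(\theta_1q^3)\le2/M$.

Fix a constant $C\ge3$ and condition on $J_\sigma$. Then $A_\sigma$ depends only on $u$, and $G_\sigma$ depends only on $(v,\omega,\kappa_{-\sigma})$. Apply (3) with
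$$f_u(s)=\frac{\mathbf 1[A_\sigma\le C]}{C\theta_1}\,p\big(y_{z,\sigma}\mid(u,s+r,\kappa_\sigma)\big),\qquad g=\frac1C\,\mathbb E_{\kappa_{-\sigma}}\min(G_\sigma,C).$$
Together with estimate 2, this gives
$$\mathbb E\big[X_\sigma\mathbf 1[A_\sigma\le C]\min(G_\sigma,C)\ \big|\ J_\sigma\big]\le\tfrac12\big(\mathbb E[A_\sigma\mid J_\sigma]+C^2\eta\big).$$

Put $B=\sum_\sigma(A_\sigma+G_\sigma+O_\sigma)$. Then $W_z\le B^2$, and $\mathbb EB\le5$ for large $M$. Sum the last display over both signs, and use estimates 1 and 3 and the fact that $\theta_1/\theta_2=o(1)$. We obtain
$$\mathbb E\big[W_z\mathbf 1[B\le C]\big]\le1+C^2\eta+o(1).$$

When $B\le C$ we use $\ln W_z\le W_z-1$. The event $B>C$ has probability at most $5/C$, and on it $\ln W_z\le2\ln B\le2B(\ln C)/C$. Therefore
$$\mathbb E\ln W_z\le C^2\eta+\frac{5+10\ln C}{C}+o(1).$$

Given $\varepsilon>0$, choose $C$ large and then $\eta$ small, so that $\mathbb E\log W_z\le\varepsilon$ for large $M$. The average of $\log Z$ over the corpus is then at most
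$$M\log(\theta_1\theta_2)+\varepsilon M+O(\log M).$$
Comparing with (4), the two cases differ by at least $(1-\varepsilon)/2-o(1)$ bits per word. This exceeds $\log c$ for small $\varepsilon$. ∎

## 6 Discussion

We have shown that the tree constraint creates at most $n-1$ bits of dependence among the $n$ attachment decisions of an edge-factored model. The same quantity governs unsupervised learning. A convex program comes within one bit per word of the maximum likelihood, and for constrained corpora no polynomial-time algorithm guarantees a smaller constant unless P = NP. The two-way chain is the extremal example for both the inequality and the reduction.

The guarantee concerns likelihood on the training corpus, and does not by itself imply accurate parses. Program (2) has one variable per edge of each sentence, as the E-step of EM does, but we have not investigated how fast it can be solved in practice.

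The main question left open is the exact threshold for raw text, which lies between $\sqrt2$ and $2$. The reduction for constrained corpora gives every edge of the chain many parallel labels. On raw text the labels can be summed out, and our construction recovers this parallelism for only one edge in two.
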